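# Distributed Stochastic Design for Support Vector Machines with a Cubically Decaying Network Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a distributed stochastic algorithm for training a support vector machine over a jointly connected time-varying network with $M$ agents and mixing time $\tau$. Each agent stores at most $N$ samples. In one round it evaluates at most one sample and sends at most one vector to its neighbors; other local arithmetic is not counted. For bounded features and an objective with quadratic growth, the error after $T$ rounds is, with high probability and up to logarithmic factors, at most of order
$$\min\{1/(MT),\ N/(MT^2),\ (N/T)^3\}+(\tau/T)^3$$
in every dimension. The best earlier bounds of this kind known to us have the network term $(\tau/T)^2$. A variant handles an unregularized bias without the growth condition, at an additive cost. We also show that the cubic term cannot be improved, beyond logarithms, by span methods that use exact local gradients.

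**Key Words:** Distributed algorithm, support vector machine, stochastic gradient, variable metric, switching topology.

## 1 Introduction

The support vector machine (SVM) is a standard tool for supervised classification. When the training data are stored across a network with no central unit, the agents must learn a common classifier by local computation and exchanges with their neighbors. The ADMM design of [2] does so for a fixed topology. Wang, Lin and Hong [1] proposed a stochastic subgradient design for jointly connected switching networks and analyzed it under strong convexity. The copy of [1] available to us ends before its rate is displayed, so we compare with the best rates known for such methods. These are $O(\ln T/T)$, or $O(1/T)$ with suitable averaging or step sizes [3, 4].

Several faster designs are now available. Let $\kappa=L^2/(\sigma\epsilon)$, where $L$ is the Lipschitz constant of the loss, $\sigma$ the convexity modulus and $\epsilon$ the accuracy. Let $\chi$ be the condition number of the network, which plays the role of $\tau$. Up to logarithms, the dimension-free bounds are as follows.

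| Method | Evaluations per agent | Exchanges |
|---|---|---|
| Optimal methods for general Lipschitz losses [5, 6] | $\kappa$ | $\chi\sqrt\kappa$ |
| Smoothing [7] with accelerated minibatches [8] | $\kappa/M+\sqrt\kappa$ | $\tau\sqrt\kappa$ |
| Smoothing with variance reduction [9] | $N+\sqrt{N\kappa}$ | $\chi\sqrt\kappa$ |
| Smoothing with minibatch Katyusha [10], charging $\tau$ per average | $N+\sqrt{N\kappa/M}+\sqrt\kappa$ | $\tau\sqrt\kappa$ |
| **Theorem 1** | $\min\{\kappa/M,\sqrt{N\kappa/M},N\kappa^{1/3}\}+\kappa^{1/3}$ | $\tau\kappa^{1/3}$ |

In the centralized setting, the exponent $1/3$ was obtained for linear regression in [11]. Its analogue for hard-margin SVMs is due to Karmarkar, O'Carroll and Sidford [12, 13], whose work is the closest to ours. Each of their matrix-vector queries reads the entire data set.

The aim of this paper is to reach that exponent in communication while keeping the low sample cost of stochastic methods. The contributions are:

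- **Convergence rate.** For bounded features and quadratic growth, we attain both entries of the last row at once, under the connectivity assumption of [1]. The data of different agents need not be similar. An unregularized bias is treated without the growth condition in Corollary 1.
- **Lower bound.** For span methods with exact local gradients, the number of exchanges is optimal up to logarithms.

The dyadic anchors, the step-size bisection and the principle that a query either makes progress or improves a matrix model are adapted from [12]. We also use accelerated proximal steps [14], Hessian stability in small balls [15], minibatch proximal problems [16] and snapshot gradients [17]. The metric is learned by space dilation [18] and analyzed with the potential of [19], in the online spirit of [20]. The new point is that one metric, learned from averaged gradients alone, can serve a whole sequence of independent small batches.

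Section 2 contains the preliminaries and the formulation. Section 3 presents and analyzes the algorithm. Section 4 gives a worst-case example, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

For a differentiable convex $f$, let $D_f(u,u')=f(u)-f(u')-\langle\nabla f(u'),u-u'\rangle$, which is convex in $u$. We write $\|d\|_W^2=d^\top Wd$.

The agents $\mathcal M=\{1,\dots,M\}$ communicate over directed graphs $(\mathcal M,\mathcal E(t))$ with weight matrices $A(t)$.

**Assumption 1.** *Each $A(t)$ is doubly stochastic. Its diagonal entries and the entries corresponding to edges are at least $v>0$, and the others vanish. The union of any $B$ consecutive graphs is strongly connected.*

An integer $\tau\ge1$ is a *mixing time* if every product of $\tau$ consecutive matrices $A(t)$ has all entries at least $1/(2M)$. Under Assumption 1 one can take $\tau=O(M^2B\ln(2M)/v)$ [21]. If each $A(t)$ contracts disagreement by a factor $1-1/\chi$, one can take $\tau=O(\chi\ln 2M)$.

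**Lemma 1.** *Let agent $i$ hold a vector $q_i$, and let $0<\varepsilon\le1/2$. In $O(\tau\ln(1/\varepsilon))$ rounds, all agents can obtain the same convex combination of the $q_i$, within $\varepsilon\max_i\|q_i\|$ of their mean.*

*Proof.* A product of $\tau$ matrices is the average of $\mathbf 1\mathbf 1^\top/M$ and a doubly stochastic matrix, so it halves the largest deviation from the mean. Mix for $\tau\lceil\log_2(2/\varepsilon)\rceil$ rounds. Then let each agent forward, for $\tau$ rounds, the lexicographically largest of the resulting vectors that it has seen. ∎

We call this *averaging with accuracy $\varepsilon$*.

The hinge will be smoothed by $\ell(t)=\ln(1+e^t)$, for which $0\le\ell(t)-\max\{t,0\}\le\ln2$. Put $h=\ell''\le1/4$ and
$$\operatorname{hd}(t,t')^2=\big(\sqrt{\ell'(t)}-\sqrt{\ell'(t')}\big)^2+\big(\sqrt{1-\ell'(t)}-\sqrt{1-\ell'(t')}\big)^2,$$
$$\omega_c(t,t')=|\ell'(t)-\ell'(t')|\cdot\mathbf 1\{|t-t'|>c\}.$$
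Thus $\operatorname{hd}$ is a Hellinger distance and satisfies the triangle inequality.

**Lemma 2.** *For all real $t,t',t'',a$:*

(a) $|\ln h(t)-\ln h(t')|\le|t-t'|$ *and* $|h(t)-h(t')|\le|\ell'(t)-\ell'(t')|\le\operatorname{hd}(t,t')$;

(b) $\operatorname{hd}(t,t')^2\le D_\ell(t,t')\le (t-t')^2/8$ *and* $D_\ell(t+a,t)\ge\frac13h(t)\min\{a^2,|a|\}$;

(c) $\omega_1(t,t')\le9\operatorname{hd}(t,t')^2$;

(d) $\omega_2(t,t')\le4\omega_1(t,t'')$ *whenever* $|t'-t''|\le1$.

*Proof.* We have $|h'|\le h$, and $D_\ell$ is the Kullback–Leibler divergence between the corresponding Bernoulli laws. The usual comparisons of total variation, Hellinger distance and divergence give (a) and the first part of (b). Also $D_\ell(t+a,t)\ge h(t)(e^{-|a|}+|a|-1)$, which gives the second part.

For (c), let $t'>t+1$. The product of $\ell'(t')/\ell'(t)$ and $(1-\ell'(t))/(1-\ell'(t'))$ exceeds $e$. So one of these ratios, say $p_1/p_2$, exceeds $e^{1/2}$, and
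$$p_1-p_2\le\frac{e^{1/4}+1}{e^{1/4}-1}(\sqrt{p_1}-\sqrt{p_2})^2\le9\operatorname{hd}(t,t')^2 .$$

For (d), suppose $t'>t+2$; the other case is symmetric. Then $t''>t+1$, and $\int_t^{t'}h\le\int_t^{t''}h+e\int_{t''-1}^{t''}h\le4\int_t^{t''}h$. ∎

We use the following form of Bernstein's inequality [22, Theorem 7.3.1]. Let $Z$ be a sum of independent centered random matrices of norm at most $a$. Suppose that the expectations of $ZZ^\top$ and $Z^\top Z$ have norm at most $\varsigma^2$ and trace at most $d\varsigma^2$, where $d\ge1$. Then, with probability at least $1-\delta$,
$$\|Z\|=O\big(\varsigma\sqrt{\ln(2d/\delta)}+a\ln(2d/\delta)\big).\tag{1}$$
For vectors one can take $d=1$. By Freedman's inequality [23], (1) also holds with $d=1$ for a scalar martingale whose increments are bounded by $a$ and whose conditional variances sum to at most $\varsigma^2$.

### 2.2 Formulation

Agent $i$ stores $N_i\le N$ samples $(x_{ij},y_{ij})\in\mathbf R^p\times\{-1,1\}$ with given offsets $c_{ij}$. Put $\xi=(w,b)$ and $X_{ij}=(x_{ij},1)$. The problem is
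$$\min_{\xi\in\Omega}\ F(\xi)=\psi(\xi)+\frac1M\sum_{i=1}^M\frac\lambda{N_i}\sum_{j=1}^{N_i}\max\{1-c_{ij}-y_{ij}\xi^\top X_{ij},0\},\tag{2}$$
where $\Omega$ is compact and convex and $\psi:\mathbf R^{p+1}\to\mathbf R$ is convex. Problem (5) of [1], divided by $M$, is the case $\psi=\frac12\|w\|^2$, $\Omega=\{\|\xi\|\le R\}$.

Let $L\ge\lambda\max\|X_{ij}\|$. Denote the optimal value by $F^*$ and the solution set by $\Omega^*$.

**Assumption 2.** *There is $\sigma>0$ such that $F(\xi)-F^*\ge\frac\sigma2\operatorname{dist}(\xi,\Omega^*)^2$ on $\Omega$.*

**Remark 1.** Assumption 2 is weaker than the strong convexity assumed in [1]. It holds with $\sigma=1$ if $\psi=\frac12\|\xi\|^2$, or if $\psi=\frac12\|w\|^2$ and $\Omega$ fixes the bias.

In one *round*, an agent sends at most $p+1$ real numbers to its neighbors and makes at most one *sample evaluation*. An evaluation consists of a bounded number of inner products and vector additions with one local sample. Repeated visits to a sample are counted each time. Computations that do not touch the data are exact and are not counted. The agents know $\psi,\Omega,\lambda,L,\sigma,M,N$ and $\tau$.

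## 3 Distributed Stochastic Variable-Metric Support Vector Machines Algorithm

### 3.1 Algorithm

Start from $\xi^0\in\arg\min_\Omega\psi$. Stage $l=0,1,\dots$ uses
$$\Delta_l=2^{1-l}L^2/\sigma,\qquad R_l=\sqrt{2\Delta_l/\sigma},\qquad r=2^{(l+4)/3},$$
and the variable $u$ defined by $\xi=\xi^l+R_lu$. Each sample gives an affine function
$$s(u)=\frac{4\lambda}{\Delta_l}\big(1-c_{ij}-y_{ij}\xi^\top X_{ij}\big),\qquad\|\nabla s\|\le G:=r^{3/2}.$$
Let $\mathbb E$ denote the average over samples with weights $1/(MN_i)$. Let $\varphi(u)=4\psi(\xi)/\Delta_l$ if $\|u\|\le1$ and $\xi\in\Omega$, and $\varphi(u)=+\infty$ otherwise. The stage approximately minimizes
$$\Phi=f+\varphi,\qquad f(u)=\mathbb E\,\ell(s(u)),$$
and its output defines $\xi^{l+1}$. The estimate $\xi(T)$ is the latest $\xi^l$ available at round $T$.

**Parameters.** Fix a small absolute constant $\nu>0$ and then a large constant $C_\nu$. Let $\delta'$ be the failure probability allowed for the stage. Let $K=2^{J-1}$ be the smallest power of two with $K\ge Jr/\nu$, so that $K\le2Jr/\nu$. Put
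$$\varepsilon=\nu^2/r^2,\qquad\beta=\frac1{r\lceil r^2/\nu\rceil},\qquad\Gamma=\{\beta,2\beta,\dots,1/r\}.$$
Network averages have accuracy $\varepsilon$ unless stated otherwise. By Lemma 1, all agents hold identical iterates and take identical decisions.

**Batches.** In cases I and II below, a batch consists of $n=\lceil C_\nu r^2\alpha\ln(r/\delta')/M\rceil$ independent uniform draws at each agent. The mean over all $Mn$ draws is denoted by $\hat{\mathbb E}$.

- Case I, $MN\ge r^3$: take $\alpha=1$.
- Case II, $r<MN<r^3$: take $\alpha=\sqrt{MN/r^3}\in(1/r,1)$ and maintain a snapshot point $\tilde u$.
- Case III, $MN\le r$: every batch is the whole data set, and $\hat{\mathbb E}=\mathbb E$.

A batch defines
$$\hat f(u)=\hat{\mathbb E}\,\ell(s(u))+\big\langle(\mathbb E-\hat{\mathbb E})[\ell'(s(\tilde u))\nabla s],\,u\big\rangle,$$
where the last term is present only in case II. This function is the mean of $M$ locally known functions. A new snapshot costs one pass over the local data.

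**Subproblems.** At step $k$, the anchors are indexed by $I_k=\{k-2^i:\ i\ge0,\ 2^i\text{ divides }k\}$. Let $\bar u=\bar u_k$ be the mean of the $u_j$ with $j\in I_k$, and let $z=z_{k-1}$. For $\gamma\in\Gamma$ put
$$m=|I_k|+\gamma,\quad\theta=\gamma/m,\quad\eta=\gamma\theta,\quad U(\zeta)=(1-\theta)\bar u+\theta\zeta,\quad u^\circ=U(z).$$
Note that $\theta\le\gamma\le1/r$ and $\eta G^2\le r$. Consider
$$\min_\zeta\ \tfrac12\|\zeta-z\|^2+m\hat f(U(\zeta))+\gamma\varphi(\zeta).\tag{3}$$
A *residual* at $\zeta$ is a subgradient of this objective at $\zeta$.

Problem $(3^\circ)$ is obtained by modifying $\ell$ for each sample. Outside $[s(u^\circ)-1,s(u^\circ)+1]$, replace $\ell$ by its second-order Taylor polynomial at the nearer endpoint. Let $\hat f^\circ$ be the resulting batch function, with the linear term unchanged. Problems (3) and $(3^\circ)$ have the same residuals wherever $\|U(\zeta)-u^\circ\|\le1/G$.

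Finally, define
$$H(u,u')=\big[\mathbb E\operatorname{hd}(s(u),s(u'))^2\big]^{1/2},\qquad\mu(u)=r\|u-u^\circ\|+H(\bar u,u),$$
and define $\hat H,\hat\mu$ in the same way with $\hat{\mathbb E}$.

**Algorithm 1 (one stage).** Set $u_0=z_0=\tilde u=0$ and $W_i=I$ for all $i\ge0$. For $k=1,\dots,K$:

1. In case II, compute $\hat H(\tilde u,\bar u)$ on a new batch. If it exceeds $\sqrt\alpha$, set $\tilde u=\bar u$.
2. Draw a *pilot* batch. A value $\gamma\in\Gamma$ is tested on this batch as follows.
   - Reject it if the computed value of $\hat{\mathbb E}\omega_2(s(\bar u),s(u^\circ))$ exceeds $10/r$.
   - Otherwise obtain $\zeta$ from Algorithm 2. Accept if the computed value of $\hat\mu(U(\zeta))$ is at most $\frac12r^{-1/2}$, and reject if not.

   If $1/r$ is accepted, set $\gamma_k=1/r$. Otherwise use bisection to find an accepted $\gamma_k$ for which $\gamma_k+\beta$ is rejected.
3. Draw a new *main* batch. Run Algorithm 2 with $\gamma=\gamma_k$ to obtain $z_k$, and set $u_k=U(z_k)$.

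Return $\sum_k\gamma_ku_k/\sum_k\gamma_k$.

The value $\beta$ is always accepted, since then $\bar u$, $u^\circ$ and $U(\zeta)$ are within $2\beta$ of each other. The bisection maintains an accepted lower end and a rejected upper end, so it needs no monotonicity.

**Algorithm 2 (solver for $(3^\circ)$).** Choose $i$ with $\eta_i/2<\eta\le\eta_i:=2^{-i}r^{-2}$. Work with $W=W_i$ and retain its changes for later calls. Write $P=W^{-1}$ and $c_0=2400$. Set $\zeta=z$, and obtain $g\approx\gamma\nabla\hat f(u^\circ)$ by averaging. For $j=1,2,\dots$:

1. Compute $\zeta^+=\arg\min_x\{\langle g,x\rangle+\gamma\varphi(x)+\frac{c_0}2\|x-\zeta\|_P^2\}$ and $d=\zeta^+-\zeta$.
2. Obtain $\gamma[\nabla\hat f^\circ(U(\zeta^+))-\nabla\hat f^\circ(U(\zeta))]$ by averaging with accuracy $\varepsilon/j^2$. Add $d$ and call the result $q$.
3. Put $\rho=q-c_0Pd$. If $\|\rho\|\le\nu/r$, return $\zeta^+$.
4. Perform the first applicable action:
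   - (i) if $\|q\|_W^2>c_0\langle q,d\rangle$, set $W\leftarrow W-Wqq^\top W/(2\|q\|_W^2)$;
   - (ii) if $\|d\|_P^2>c_0\langle q,d\rangle$, set $W\leftarrow W+dd^\top/\|d\|_P^2$;
   - (iii) otherwise set $\zeta\leftarrow\zeta^+$ and $g\leftarrow g+q$.

   After (i) or (ii), clip the eigenvalues of $W$ to $[1/(15r),1]$.

By step 1, $\rho\in g+q+\gamma\partial\varphi(\zeta^+)$. The initial error in $g$ is at most $3\varepsilon\sqrt r$. The error in the $j$th vector $q$ is at most $\varepsilon r\|d\|/j^2$, and $\|d\|\le2$. Hence the output has a residual of norm $O(\nu/r)$ for $(3^\circ)$. Termination is proved with Lemma 6.

### 3.2 Convergence rate

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and use $\delta'=2^{-l-1}\delta$ in stage $l$. There is an absolute constant $C$ such that the following holds with probability at least $1-\delta$. For every $\epsilon\in(0,L^2/\sigma]$ and $\kappa=L^2/(\sigma\epsilon)$, the common estimate satisfies $F(\xi(T))-F^*\le\epsilon$ whenever*
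$$T\ge C\Big(\min\Big\{\frac\kappa M,\sqrt{\frac{N\kappa}M},N\kappa^{1/3}\Big\}+\tau\kappa^{1/3}\Big)\ln^4\frac{2\kappa}\delta.\tag{4}$$
*The number of sample evaluations per agent needed to reach this accuracy obeys the same bound with $\tau$ replaced by $1$. In particular, up to powers of $\ln(2T/\delta)$,*
$$F(\xi(T))-F^*=\tilde O\Big(\frac{L^2}\sigma\Big[\min\Big\{\frac1{MT},\frac N{MT^2},\frac{N^3}{T^3}\Big\}+\frac{\tau^3}{T^3}\Big]\Big).$$

**Corollary 1.** *Let Assumption 1 hold, let $\psi=\frac12\|w\|^2$ and $\Omega=\{\|\xi\|\le R\}$, and let $0<\epsilon\le\min\{L^2,LR\}$. Without Assumption 2, the agents can find a common $\epsilon$-optimal point with probability at least $1-\delta$ in*
$$\tilde O\Big(\min\Big\{\frac\kappa M,\sqrt{\frac{N\kappa}M},N\kappa^{1/3}\Big\}+\tau\kappa^{1/3}+\min\Big\{N,\frac{L^2R^2}{M\epsilon^2}\Big\}\Big)$$
*rounds. Here $\kappa=L^2/\epsilon$, and logarithms of $\kappa$, $LR/\epsilon$ and $1/\delta$ are hidden.*

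**Remark 2.** Up to logarithms, Theorem 1 guarantees the rate $1/(MT)$ once $T\ge\sqrt{M\tau^3}$. A network term $(\tau/T)^2$ gives this only for $T\ge M\tau^2$.

### 3.3 Convergence analysis

Fix a stage and condition on the earlier ones. Let $u^*$ minimize $\Phi$, and suppose that $\Phi(0)-\Phi(u^*)\le5$. Up to the end of Lemma 5, constants in $O(\cdot)$ do not depend on $\nu$.

For each step and each $\gamma\in\Gamma$, let $\zeta^\dagger$ solve (3) with $f$ in place of $\hat f$. Put $u^\dagger=U(\zeta^\dagger)$ and $\mu^\dagger=\mu(u^\dagger)$. These quantities are fixed before the batches of that step are drawn. Write $\Xi=\nabla\hat f-\nabla f$.

For the main batch and $\gamma=\gamma_k$, define
$$t=s(u^\dagger),\qquad a=s(u_k)-t,\qquad a^*=s(U(u^*))-t,$$
$$Y_k=m\,h(t)\min\{|a^*|^2,|a^*|\},\qquad Z_k=\gamma\langle\Xi(u^\dagger),u^*-\zeta^\dagger\rangle .$$
Here $t$, $a$, $a^*$ and $Y_k$ are functions of the sample.

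**Lemma 3.** *With probability at least $1-\delta'$, the following hold for all steps, all $\gamma\in\Gamma$, and both the pilot and main batches.*

(a) *In case II, $H(\tilde u,\bar u)\le2\sqrt\alpha$ after step 1, and the snapshot is replaced only if $H(\tilde u,\bar u)\ge\sqrt\alpha/2$.*

(b) $|(\hat{\mathbb E}X)^{1/2}-(\mathbb EX)^{1/2}|\le\nu r^{-1/2}$ *for* $X=\operatorname{hd}(s(\bar u),s(u^\dagger))^2$ *and for* $X=\omega_2(s(\bar u),s(u^\circ))$.

(c) $\gamma\|\Xi(u^\dagger)\|\le\nu(r^{-1/2}+\mu^\dagger)$.

(d) $I+\eta\nabla^2\hat f(u^\circ)$ *and* $I+\eta\nabla^2f(u^\circ)$ *are within a factor $2$ in the semidefinite order.*

(e) $\sum_k\hat{\mathbb E}Y_k\le2\sum_k\mathbb EY_k+1$ *and* $\sum_kZ_k\mathbf 1\{\mu^\dagger\le r^{-1/2}\}\le\nu K/r$.

*Proof.* Case III is immediate. Otherwise $Mn\ge C_\nu r^2\alpha\ln(r/\delta')$ and $r\alpha\ge1$. The number of events is polynomial in $r/\nu$, so a union bound is absorbed by $C_\nu$.

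For $0\le X\le2$, apply (1) with $\varsigma^2=2\mathbb EX/(Mn)$. This gives (b). Applied to the batch of step 1, it also gives (a), since averaging changes a computed $\hat H$ by at most $\sqrt{2\varepsilon}$.

Next, $\Xi(u^\dagger)=(\hat{\mathbb E}-\mathbb E)[X\nabla s]$, where $X=\ell'(s(u^\dagger))$ in case I and $X=\ell'(s(u^\dagger))-\ell'(s(\tilde u))$ in case II. In both cases $|X|\le1$, and (a) with Lemma 2(a) gives
$$(\mathbb EX^2)^{1/2}\le2\sqrt\alpha+\mu^\dagger.\tag{5}$$
Since $\gamma G\le\sqrt r$, inequality (1) yields (c).

For (d), multiply on both sides by $(I+\eta\nabla^2f(u^\circ))^{-1/2}$. Each draw then contributes a positive semidefinite matrix of norm at most $r/(Mn)$. The sum of their means is at most $I$ and has trace at most $r$. Apply (1) with $\varsigma^2=r/(Mn)$ and $d=r$.

For (e), reveal the draws one at a time. The function $Y_k$ is fixed before the main batch is drawn, and $|a^*|\le2G\theta$ gives $0\le Y_k\le\sqrt r$. The inequality $e^x\le1+2x$ on $[0,1]$ and Markov's inequality for the resulting exponential supermartingale give
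$$\sum_k\hat{\mathbb E}Y_k-2\sum_k\mathbb EY_k\le\frac{\sqrt r}{Mn}\ln\frac4{\delta'}\le1$$
with probability at least $1-\delta'/4$.

Finally, retain $Z_k$ only when $\mu^\dagger\le r^{-1/2}$ and (5) hold. Both conditions are decided before the main batch. The resulting martingale has increments $O(\sqrt r/(Mn))$ and total conditional variance $O(Kr\alpha/(Mn))$. Freedman's inequality and $K\ge r$ complete the proof. ∎

From now on we work on the event of Lemma 3.

**Lemma 4.** *At each step, for $\gamma=\gamma_k$ and the main batch, we have $\mu^\dagger\le r^{-1/2}$, and $z_k$ has a residual of norm $O(\nu/r)$ for (3). Moreover, $|a|=O(\nu)$ for every sample, and*
$$\|z_k-\zeta^\dagger\|^2+m(\hat{\mathbb E}+\mathbb E)[h(t)a^2]=O(\nu^2/r).\tag{6}$$
*If $\gamma_k<1/r$, then $\mu(u_k)\ge0.2\,r^{-1/2}$.*

*Proof.* Take any $\gamma$ and either batch. Let $\zeta$ have a residual $\rho$ for (3) with $\|\rho\|=O(\nu/r)$, and put $u=U(\zeta)$. Subtract the optimality condition of $\zeta^\dagger$ and use monotonicity of $\partial\varphi$. This gives
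$$\|\zeta-\zeta^\dagger\|^2+m\langle\nabla\hat f(u)-\nabla\hat f(u^\dagger),u-u^\dagger\rangle\le\big(\|\rho\|+\gamma\|\Xi(u^\dagger)\|\big)\|\zeta-\zeta^\dagger\|.\tag{7}$$
By Lemma 3(c), the left side is $O(\nu^2)(r^{-1/2}+\mu^\dagger)^2$. It is also at least $r^2\|u-u^\dagger\|^2+\hat H(u,u^\dagger)^2$. Lemma 3(b) therefore yields
$$|\hat\mu(u)-\mu^\dagger|=O(\nu)(r^{-1/2}+\mu^\dagger).\tag{8}$$
For small $\nu$, this has three consequences.

First, suppose that $\gamma$ is accepted. Then the tested point is within $1/G$ of $u^\circ$, so its residual for $(3^\circ)$ is a residual for (3). By (8), $\mu^\dagger\le0.6\,r^{-1/2}$.

Second, suppose that $\mu^\dagger\le0.6\,r^{-1/2}$. By (8), the exact solution of (3) satisfies $\|U(\zeta)-u^\circ\|\le0.7/G$, so it also solves $(3^\circ)$. By strong convexity, the output of Algorithm 2 is within $O(\nu/r)$ of it. The output therefore lies in the region where the two problems agree, and (7) and (8) apply to it.

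Third, suppose that $\mu^\dagger\le0.4\,r^{-1/2}$. Then both the exact solution and the output have $\hat\mu\le0.45\,r^{-1/2}$. Lemma 2(c,d) gives $\hat{\mathbb E}\omega_2(s(\bar u),s(u^\circ))\le36\hat H(\bar u,u)^2\le9/r$. Thus both tests pass and $\gamma$ is accepted.

The first two consequences show that, for the main batch, the left side of (7) at $\zeta=z_k$ is $O(\nu^2/r)$. Hence $|a|\le G\theta\|z_k-\zeta^\dagger\|=O(\nu)$, and Lemma 2(a) gives the $\hat{\mathbb E}$ part of (6). Since $m\theta^2=\eta$ and $|t-s(u^\circ)|\le1$, Lemma 3(d) gives
$$m\mathbb E[h(t)a^2]\le2e\big(\|z_k-\zeta^\dagger\|^2+e\,m\hat{\mathbb E}[h(t)a^2]\big).$$
This proves (6). In particular, $|\mu(u_k)-\mu^\dagger|=O(\nu)r^{-1/2}$.

Now let $\gamma=\gamma_k<1/r$. The value $\gamma'=\gamma+\beta$ was rejected, so $\mu^\dagger(\gamma')>0.4\,r^{-1/2}$. Let $U'$ be the map belonging to $\gamma'$. For the problem with $f$ and $\gamma'$, the point $\zeta^\dagger=\zeta^\dagger(\gamma)$ has the residual
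$$-\frac\beta\gamma(\zeta^\dagger-z)+\gamma'\big[\nabla f(U'(\zeta^\dagger))-\nabla f(U(\zeta^\dagger))\big].$$
Its norm is at most $2\beta/\gamma+r^2\beta/2$, because $|\theta'-\theta|\le\beta$ and $\nabla f$ is $G^2/4$-Lipschitz. By strong convexity, $u^\dagger$ changes by $O(r\beta)$ when $\gamma$ is replaced by $\gamma'$, while $u^\circ$ changes by at most $2\beta$. So $\mu^\dagger$ changes by $O(Gr\beta)=O(\nu)r^{-1/2}$, and the last assertion follows. ∎

Define
$$V_k=\sum_{j\in I_k}D_f(u_j,u_k)+\gamma_kD_f(u^*,u_k).$$
Convexity of $D_f$ in its first argument gives
$$H(\bar u_k,u_k)^2\le V_k,\qquad mD_f(U(u^*),u_k)\le V_k.\tag{9}$$

**Lemma 5.** *The output $u$ of Algorithm 1 satisfies $\Phi(u)-\Phi(u^*)\le1$, and $\sum_kV_k=O(J)$.*

*Proof.* Write the residual of Lemma 4 as $z_k-z_{k-1}+\gamma(\nabla\hat f(u_k)+\varphi')$, with $\varphi'\in\partial\varphi(z_k)$. We have $mu_k=\sum_{j\in I_k}u_j+\gamma z_k$. The definition of $D_f$ and the convexity of $\varphi$ give
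$$\begin{aligned}
&\gamma(\Phi(u_k)-\Phi(u^*))+\sum_{j\in I_k}(\Phi(u_k)-\Phi(u_j))+V_k\le\gamma\langle\nabla f(u_k)+\varphi',z_k-u^*\rangle\\
&\quad\le\tfrac12\|z_{k-1}-u^*\|^2-\tfrac12\|z_k-u^*\|^2-\tfrac12\|z_k-z_{k-1}\|^2+\gamma\langle\Xi(u_k),u^*-z_k\rangle+O(\nu/r).
\end{aligned}\tag{10}$$
The noise term equals
$$Z_k+\gamma\langle\Xi(u^\dagger),\zeta^\dagger-z_k\rangle+m(\hat{\mathbb E}-\mathbb E)\big[(\ell'(t+a)-\ell'(t))(a^*-a)\big].$$
Its middle term is $O(\nu^2/r)$. For the last term, use $|a|=O(\nu)$ when $|a^*|\ge1$, and Young's inequality otherwise:
$$m\big|(\ell'(t+a)-\ell'(t))(a^*-a)\big|\le2m\,h(t)|a|(|a^*|+|a|)\le O(\nu)Y_k+O(1/\nu)\,m\,h(t)a^2.$$
By (6), the noise term is therefore at most $Z_k+O(\nu)(\hat{\mathbb E}Y_k+\mathbb EY_k+1/r)$.

Lemma 2(a,b) gives $Y_k\le24mD_\ell(t+a^*,t+a)+4m\,h(t)a^2$. Hence $\mathbb EY_k=O(V_k+1/r)$, by (6) and (9).

Now sum (10) over $k$. The anchor terms telescope on each of the $J$ dyadic levels, and their total is $J(\Phi(u_K)-\Phi(0))\ge-5J$. Apply Lemma 3(e), absorb $O(\nu)\sum_kV_k$ on the left, and use $J\le\nu K/r$. We obtain
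$$\sum_k\gamma_k(\Phi(u_k)-\Phi(u^*))+\frac12\sum_k\big(V_k+\|z_k-z_{k-1}\|^2\big)=O(\nu K/r).\tag{11}$$
In particular, $\sum_kV_k=O(J)$.

By (9), $\mu(u_k)\le\|z_k-z_{k-1}\|+\sqrt{V_k}$. So Lemma 4 shows that each step with $\gamma_k<1/r$ contributes at least $1/(100r)$ to the left side of (11). There are only $O(\nu)K\le K/2$ such steps, and hence $\sum_k\gamma_k\ge K/(2r)$. Jensen's inequality and (11) bound the error of the output by $O(\nu)\le1$. ∎

The constant $\nu$ is now fixed, so $J=O(\ln r)$ and $K=O(r\ln r)$.

**Lemma 6.** *A stage uses $O(r\ln^3r)$ network averages. In case II it takes $O(\alpha^{-1}\ln^2r)$ snapshots.*

*Proof.* **Step 1: variation along the trajectory.** We use Rademacher–Menshov chaining. Every integer interval in $[0,K]$ is a union of at most $2J$ dyadic intervals $[j,k]$ with $j\in I_k$. Nonoverlapping intervals use different pieces. Thus, for each sample and any times $k_0<k_1<\cdots$, which may depend on the sample,
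$$\sum_i\operatorname{hd}\big(s(u_{k_i}),s(u_{k_{i+1}})\big)^2\le2J\sum_k\sum_{j\in I_k}D_\ell(s(u_j),s(u_k)).\tag{12}$$
By Lemma 5, the $\mathbb E$-average of the right side is $O(J^2)$.

Apply (12) to the snapshot times and use (9). This gives $\sum_iH(\bar u_{k_i},\bar u_{k_{i+1}})^2=O(J^2)$. Each term is at least $\alpha/4$ by Lemma 3(a), which proves the bound on snapshots.

**Step 2: slowly varying curvature weights.** For each sample, let $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $|s(u_k)-s(u_{k_i})|>1$. Put $h_k=h(s(u_{k_i}))$ for $k_i\le k<k_{i+1}$. Then $|\ln(h_k/h(s(u_k)))|\le1$. Lemma 2(a,c) and (12) give
$$\sum_k\mathbb E|h_k-h_{k-1}|=O(J^2).$$

A weight $\tilde h$ with $|\ln(\tilde h/h(t))|\le c$ can be moved to another point $t'$. Keep it if $|t-t'|\le c'$, and otherwise multiply it by $h(t')/h(t)$. The new weight is within a factor $e^{c+c'}$ of $h(t')$ and differs from the old one by at most $e^c\omega_{c'}(t,t')$.

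For each call of Algorithm 2 in step $k$, move $h_k$ from $s(u_k)$ to $s(\bar u)$ with $c'=1$, and then to $s(u^\circ)$ with $c'=2$. The resulting weight $\tilde h$ is within a factor $e^4$ of $h(s(u^\circ))$. The value $\gamma$ of the call has passed the first test. So Lemma 3(b), Lemma 2(c) and (9) give $\mathbb E|\tilde h-h_k|=O(V_k+1/r)$.

There are $O(J)$ calls per step. Hence the weights $\tilde h$, listed in the order of the calls and starting from $0$, have total $\mathbb E$-variation $O(J^2)$.

To a call that uses $W_i$, assign the matrix
$$Q=I+\eta_i\mathbb E[\tilde h\,\nabla s\nabla s^\top],\qquad I\preceq Q\preceq15rI.$$
For fixed $i$, these matrices, starting from $I$, have total variation $O(2^{-i}rJ^2)$ in the trace norm. They are used only in the analysis.

**Step 3: changes of the metric.** In Algorithm 2, the averaging error in $q$ has norm at most $\|d\|/2$. It can therefore be written as $Ed$ with $E$ symmetric and $\|E\|\le1/2$. Thus $q=Sd$, where $S-E$ is the mean of $I+\eta\nabla^2\hat f^\circ$ along a segment.

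The Hessian of $\hat f^\circ$ is everywhere within a factor $e$ of $\nabla^2\hat f(u^\circ)$. With Lemma 3(d) and Step 2, this shows that $S$ and $Q$ are within a factor $8e^5<c_0/2$.

Consider the potential
$$\Psi(W,Q)=\operatorname{tr}(QW)-\ln\det(QW)-(p+1)\ge0.$$
In action (i), $q^\top Q^{-1}q\le\frac{c_0}2\langle q,d\rangle<\frac12\|q\|_W^2$. The Cauchy–Schwarz inequality then gives $q^\top WQWq\ge2\|q\|_W^2$. Since $\det W$ is halved, $\Psi$ changes by at most $-1+\ln2$.

In action (ii), $d^\top Qd\le\frac{c_0}2\langle q,d\rangle<\frac12\|d\|_P^2$. Since $\det W$ is doubled, $\Psi$ changes by at most $\frac12-\ln2$.

Clipping does not increase $\Psi$. Indeed, in an eigenbasis of $W$, an eigenvalue $x$ enters through $Q_{jj}x-\ln x$, whose minimizer lies in $[1/(15r),1]$. So every change of the metric lowers $\Psi$ by at least $1/6$.

Between calls, $\Psi$ grows by at most the trace norm of the change in $Q$, because $\|W-Q^{-1}\|\le1$ for $Q\succeq I$. Also $\Psi(I,I)=0$. Summing over $i$, the stage has $O(rJ^2)$ changes of the metric.

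**Step 4: the remaining iterations.** In action (iii),
$$\|\rho\|_W^2=c_0^2\|d\|_P^2-2c_0\langle q,d\rangle+\|q\|_W^2\le(1-c_0^{-2})\,c_0^2\|d\|_P^2 .$$
Let $\rho_0\in g+\gamma\partial\varphi(\zeta)$ be the vector $\rho$ from the preceding action (iii) of the same call. Monotonicity of $\partial\varphi$ gives $c_0\|d\|_P^2\le-\langle\rho_0,d\rangle$, and hence $c_0\|d\|_P\le\|\rho_0\|_W$. So action (iii) multiplies $\|\rho_0\|_W^2$ by at most $1-c_0^{-2}$.

A change of the metric, including clipping, produces a matrix at most $2W$, so it at most doubles this quantity. After the first action (iii), the quantity is at most $60c_0^2r$. Until termination, it is at least $\nu^2/(15r^3)$. The length of a call is therefore $O(\ln r)$ plus a constant times its number of metric changes.

There are $O(KJ)$ calls, so the total is $O(r\ln^3r)$. The same argument with $Q=I+\eta\nabla^2\hat f(u^\circ)$ shows that every call terminates even outside the event of Lemma 3. ∎

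*Proof of Theorem 1.* Since $\xi^0$ minimizes $\psi$ on $\Omega$, we have $F(\xi^0)-F^*\le L\operatorname{dist}(\xi^0,\Omega^*)$. With Assumption 2, this gives $F(\xi^0)-F^*\le\Delta_0$.

Suppose that $F(\xi^l)-F^*\le\Delta_l$. By Assumption 2, a minimizer of $F$ lies within distance $R_l$ of $\xi^l$. On the domain of $\varphi$ we have $0\le\Phi-4F/\Delta_l\le\ln2$, so $\Phi(0)-\Phi(u^*)\le5$. With probability at least $1-\delta'$, Lemma 5 gives
$$F(\xi^{l+1})-F^*\le(1+\ln2)\Delta_l/4\le\Delta_{l+1}.$$
Thus all stages succeed with probability at least $1-\delta$.

By Lemma 6, every averaging accuracy is at least $r^{-O(1)}$. Each average therefore costs $O(\tau\ln r)$ exchanges. It also costs $O(n)$ evaluations per agent, or $O(N)$ in case III. In case II, the snapshots add $O(N\alpha^{-1}\ln^2r)$ evaluations, and $N/\alpha=r^3\alpha/M=\sqrt{Nr^3/M}$.

In all three cases, a stage therefore lasts
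$$O\Big(\big(\min\{r^3/M,\sqrt{Nr^3/M},Nr\}+\tau r\big)\ln^4(r/\delta')\Big)$$
rounds, and the same bound with $\tau=1$ counts its evaluations. These bounds grow geometrically with $l$. The first $l$ with $\Delta_l\le\epsilon$ has $r^3=O(\kappa)$, which proves (4). Solving (4) for $\epsilon$ gives the rate. ∎

*Proof of Corollary 1.* The function $\phi(b)=\min\{F(w,b):(w,b)\in\Omega\}$ is convex on $[-R,R]$. Theorem 1 applies to each slice with $\sigma=1$.

Put $\epsilon'=\epsilon/5$. For a given $b$, solve the slice to accuracy $\epsilon'/2$. Then estimate $F(w,b)-F(0)$ at the resulting point to accuracy $\epsilon'/2$. Each sample contributes a term of size at most $LR$. So one full pass suffices, and by (1) so do $\tilde O(1+L^2R^2/(M\epsilon^2))$ draws per agent. This estimates $\phi(b)-F(0)$ within $\epsilon'$.

Run ternary search, discarding the outer third next to the larger estimate. By convexity, the value of $\phi$ at a discarded point is at least its value at the adjacent tested point minus $2\epsilon'$.

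We have $\phi(b)\le F(0,b)\le F^*+2LR$ for all $b$. By convexity, the $\epsilon'$-optimal values of $b$ therefore contain an interval of length $\epsilon'/(2L)$. After $O(\ln(2LR/\epsilon))$ iterations, one of them has been discarded, so some tested $b$ is $3\epsilon'$-optimal. The tested pair with the smallest estimate is then $5\epsilon'$-optimal. A union bound over the tests completes the proof. ∎

## 4 A Worst-Case Example

Let $\psi=\frac12\|w\|^2$, $\Omega=\{\|w\|\le1,\ b=0\}$ and $\lambda=1$, so that $\sigma=1$. Write $t_{ij}(w)=1-c_{ij}-y_{ij}w^\top x_{ij}$.

In a *span method with exact local gradients*, each agent keeps a subspace of $\mathbf R^p$, initially $\{0\}$, which contains its estimate. In each round it adds the subspaces that its in-neighbors held at the start of the round. It may also add any number of vectors
$$\sum_{j=1}^{N_i}g\big(t_{ij}(w^1),\dots,t_{ij}(w^q)\big)\,y_{ij}x_{ij},$$
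where $g$ is any scalar function and $w^1,\dots,w^q$ lie in its subspace. This covers full local gradients of the hinge loss under any scalar smoothing.

Algorithm 1, run with the whole data set as every batch, is of this type, because by symmetry its proximal steps stay in the span. The analysis of case III shows that it needs $\tilde O(\tau\kappa^{1/3})$ exchanges for every $N$.

The following example combines the chain of [24], rescaled so that its links are bounded samples, with the rotating star of [5].

**Theorem 2.** *Let $M$ be a positive multiple of $3$, let $B\ge1$, and let $T\ge MB$. There are data with $L\le2$ and a network satisfying Assumption 1, with mixing time $\tau=B\lceil M\ln2M\rceil$, such that every span method with exact local gradients has*
$$F(w_i(T))-F^*\ge\frac1{3888}\Big(\frac{MB}T\Big)^3$$
*at every agent.*

*Proof.* Split the agents into equal groups $\mathcal M_0,\mathcal M_1,\mathcal M_2$. Once every $B$ rounds, the graph is an undirected star whose center cycles through $\mathcal M_0$. In the other rounds it has no edges. Let $A(t)$ be the identity minus $1/M$ times the graph Laplacian. Each star contracts disagreement by $1-1/M$, which gives the stated mixing time.

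Let $p$ be the smallest even integer with $(p-1)MB/3>T$. Then $p\le6T/(MB)$. Put $\alpha=1/(3p^2)$, and let $\mathbf e_k$ be the coordinate vectors.

Link $0$ is the sample $(\mathbf e_1,1)$ with offset $1-\alpha$. For $1\le k<p$, link $k$ is the pair of samples $(\mathbf e_k-\mathbf e_{k+1},\pm1)$ with offset $1$. Each agent of $\mathcal M_1$ holds the odd links, and each agent of $\mathcal M_2$ holds the even links. Pad all local sets to size $p$ with zero vectors of offset $1$. Then
$$F(w)=\frac12\|w\|^2+\frac1{3p}\Big[\max\{\alpha-w_1,0\}+\sum_{k<p}|w_k-w_{k+1}|\Big].$$
If $w_p=0$, then $F(w)\ge\alpha/(3p)$. On the other hand, $F(\alpha\mathbf 1)=p\alpha^2/2$. So every point with $w_p=0$ has error at least $1/(18p^3)$.

Let $E_k=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}$. At points of $E_k$, the two samples of any link beyond $k$ have equal margins, and their contributions cancel. Hence the first agent to leave $E_k$, for $k\ge1$, holds link $k$ and has already left $E_{k-1}$. It does not hold link $k-1$, so it left $E_{k-1}$ through a message from a center.

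Leaves hear only from centers. The first center to send a vector outside $E_{k-1}$ must therefore have received such a vector during an earlier turn as center, at least $MB/3$ rounds before. Thus each coordinate after the first takes at least $MB/3$ further rounds to appear. At round $T$, every estimate still has $w_p=0$. The bound follows from $p\le6T/(MB)$. ∎

## 5 Conclusions

We gave a distributed stochastic SVM algorithm for jointly connected networks. For bounded features and quadratic growth, it reduces the number of exchanges from order $\tau\sqrt\kappa$ to order $\tau\kappa^{1/3}$, up to logarithms. It keeps the sample cost of stochastic and variance-reduced methods, with linear speedup in the number of agents.

The algorithm needs local matrix computations and exact proximal steps that a subgradient method avoids. Its constants are large, and we have not tested it numerically. The lower bound covers span methods with exact local gradients only. We leave open whether the cubic term is optimal among all protocols with one-vector messages, including those that send sampled gradients.
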